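# A free log-normal law for the vector autoregressive estimator of a high-dimensional spectral density matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** A long vector autoregression (VAR) is a standard estimator of the spectral density matrix and a natural target for shrinking the smoothed periodogram matrix. We determine its behavior when a VAR of order $p$ is fitted to $T$ observations of dimension $P$, where $pP/T\to c\in[0,1)$ and both $p$ and $P$ grow faster than $(\log T)^4$. The data come from a Gaussian invertible linear process whose coefficients satisfy a summability condition in operator norm. No sparsity, low rank or commutativity is assumed. For the circular least squares fit, uniformly over frequencies, the eigenvalues of the estimate relative to the truth follow the free log-normal law with mean one and variance $-2\log(1-c)$. The extreme eigenvalues converge to the ends of its support, and all partial coherences remain consistent. We also find the covariance of this fit with lag-window estimators whose truncation lag is $bT/P$, $0<b<1$. This gives asymptotically optimal shrinkage weights at every frequency without resampling. For the ordinary least squares and Yule–Walker fits, we prove the limiting eigenvalue distribution on average over frequencies.

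**Keywords and phrases:** Free probability, high-dimensional time series, shrinkage estimation, spectral analysis, vector autoregression.

## 1. Introduction

Spectral density matrices are usually estimated by smoothing the periodogram matrix or by fitting a VAR. Both estimates become unstable when the dimension is large. Böhm and von Sachs [7] stabilized the smoothed periodogram by shrinking it towards a multiple of the identity, and Fiecas and Ombao [12] shrank it towards a VAR fit. Fiecas and von Sachs [13] proposed a diagonal autoregressive target and estimated the shrinkage weight by the bootstrap. In their simulations the VAR target deteriorates quickly as the dimension grows. Their theory keeps the dimension fixed and treats the diagonal target. They point out that they cannot control the joint distribution of the autoregressive fit and the smoothed periodogram, and they work under conditions that make the covariance between the two negligible. This leaves open what an autoregressive spectral estimate looks like in high dimension, and how it should be combined with the periodogram.

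The classical theory of long autoregressions is due to Berk [4] for one series and to Lewis and Reinsel [19] for a fixed number of series. In high dimension, the smoothed periodogram is known to obey laws of Marchenko–Pastur type [11, 20], and Bhattacharjee and Bose [5] treated polynomials in finitely many autocovariance matrices. These results do not reach the VAR estimator, which inverts a matrix built from a growing number of lags. Regularized VAR fits have been analyzed under sparsity [18]. Bykhovskaya and Gorin [8, 9] obtained random matrix limits for cointegration tests in VARs of fixed order, under low-rank restrictions on the coefficients. To our knowledge, no limit law is known for the VAR spectral estimator when both order and dimension grow.

In the present work we obtain this law for Gaussian linear processes, when $pP/T\to c<1$ and $p$ and $P$ grow faster than $(\log T)^4$. The limit depends on $c$ alone, and it is the free analog of the log-normal distribution. For the circular fit we also obtain the extreme eigenvalues, the error of the partial coherences, and the covariance with the smoothed periodogram. In this regime the covariance has the same order as the two variances.

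The proof compares the data with a model in which the time shift is replaced by a random orthogonal matrix. We take this device from Bykhovskaya and Gorin [8, 9]. The partial autocorrelations of that model are independent, as Killip and Nenciu [17] found for scalar measures and Gamboa and Rouault [15] for matrix measures in the unitary case. The VAR polynomial is then a product of many matrices close to the identity. It resembles Brownian motion on the general linear group, whose large-dimensional limit was studied by Biane [6], Kemp [16] and Banna, Capitaine and Cébron [2]. Our factors are dependent, so we analyze the product directly. Two comparison lemmas carry the result back to the data in operator norm, uniformly over frequencies. One of them is a quantitative matrix version of the comparison theory of Máté, Nevai and Totik [21].

Section 2 defines the estimators. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

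## 2. Estimators for the spectral density matrix

We write $\|\cdot\|$ for the operator norm, $\tau=P^{-1}\mathrm{tr}$, $\|M\|_2^2=\tau(MM^*)$ and $M^{-*}=(M^*)^{-1}$. A frequency $\omega\in[-0.5,0.5]$ corresponds to the point $z=e^{-i2\pi\omega}$.

### 2.1. The smoothed periodogram matrix

We observe $\mathbf X(1),\dots,\mathbf X(T)$ from a real $P$-dimensional process, which may change with $T$.

**(A1)** $\mathbf X(t)=\sum_{j\ge0}\Psi_j\boldsymbol\varepsilon(t-j)$, where the $\boldsymbol\varepsilon(t)$ are independent $N(0,\mathrm{Id})$. On the closed unit disc, $\Psi(z)=\sum_j\Psi_jz^j$ has an inverse $A(z)=\sum_{j\ge0}A_jz^j$. For a constant $L$ not depending on $T$,
$$\sum_{j\ge0}(1+j)^2\big(\|\Psi_j\|+\|A_j\|\big)\le L .$$

The spectral density matrix is $\mathbf f(\omega)=\Psi(z)\Psi(z)^*$. Let $\hat\Gamma_j=T^{-1}\sum_{t=1}^T\mathbf X(t+j)\mathbf X(t)^\top$, with time read modulo $T$. The smoothed periodogram matrix with truncation lag $m$ is
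$$\tilde{\mathbf f}(\omega)=\sum_{|j|\le m}\varphi(j/m)\,\hat\Gamma_jz^j .$$
We assume that $\varphi(x)=\int e^{iux}K(u)\,du$ for a real, even, integrable $K$, that $\varphi(0)=1$, and that $\varphi$ vanishes outside $[-1,1]$. The Bartlett and Parzen windows are examples.

### 2.2. The VAR target

Let $\hat a(z)=\sum_{j=0}^p\hat a_jz^j$, with $\hat a_0=\mathrm{Id}$, minimize $\sum_t|\mathbf e(t)|^2$, where $\mathbf e(t)=\sum_j\hat a_j\mathbf X(t-j)$. Put
$$\hat\Sigma=T^{-1}\sum_t\mathbf e(t)\mathbf e(t)^\top,\qquad \hat{\mathbf f}(\omega)=\hat a(z)^{-1}\hat\Sigma\,\hat a(z)^{-*}.$$
There are three common ways to treat the ends of the sample.

- The *circular* fit sums over $1\le t\le T$, with time read modulo $T$.
- The *ordinary least squares* fit sums over $p<t\le T$.
- The *Yule–Walker* fit sums over all $t$ after padding the data with zeros.

Unless stated otherwise, $\hat{\mathbf f}$ is the circular fit. Like $\tilde{\mathbf f}$, it is a function of the periodogram matrices at the Fourier frequencies.

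### 2.3. The shrinkage weights

Let $\hat{\mathbf D}(\omega)$ estimate the diagonal part $\mathbf D(\omega)$ of $\mathbf f(\omega)$. For nonnegative weights $w=(w_1,w_2,w_3)$ summing to one, consider the loss
$$\mathcal L(w,\omega)=\big\|w_1\hat{\mathbf f}(\omega)+w_2\tilde{\mathbf f}(\omega)+w_3\hat{\mathbf D}(\omega)-\mathbf f(\omega)\big\|_2^2 .$$
The case $w_3=0$ corresponds to [12], and the case $w_1=0$ to [13]. Minimizing $\mathcal L$ requires the errors of $\hat{\mathbf f}$ and $\tilde{\mathbf f}$ and their inner product.

## 3. Theory for the VAR target in high dimension

We work in the following regime.

**(A2)** $pP/T\to c\in[0,1)$ and $\min(p,P)/(\log T)^4\to\infty$. We put $s=-\log(1-c)$.

Consider a compactly supported law on $(0,\infty)$ with moment series $\psi(x)=\sum_{r\ge1}\mathfrak m_rx^r$. Its S-transform is $(1+u)\psi^{-1}(u)/u$, and free multiplicative convolution $\boxtimes$ multiplies S-transforms. The *free log-normal law* $\nu_s$ has S-transform $e^{-2su}$ [3]. It has mean $1$ and variance $2s$. By Biane [6], after rescaling to mean one, its support is the interval with endpoints
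$$\lambda_\pm(s)=\Big(1+s\pm\sqrt{s^2+2s}\Big)\exp\Big(-s\pm\sqrt{s^2+2s}\Big).$$
Note that $\lambda_+\lambda_-=e^{-2s}$. We write $\mathrm{esd}(M)$ for the empirical distribution of the eigenvalues of $M$, and $d$ for the bounded Lipschitz metric.

Our first result describes the eigenvalues.

**Theorem 3.1.** *Suppose (A1) and (A2). For the circular fit, the following hold in probability, uniformly in $\omega$.*

1. *$d\big(\mathrm{esd}(\mathbf f^{-1}\hat{\mathbf f}),\nu_s\big)\to0$ and $d\big(\mathrm{esd}(\hat{\mathbf f}),\mathrm{esd}(\mathbf f)\boxtimes\nu_s\big)\to0$.*
2. *The smallest and largest eigenvalues of $\mathbf f^{-1}\hat{\mathbf f}$ converge to $\lambda_-(s)$ and $\lambda_+(s)$.*

*In particular, $\hat{\mathbf f}$ is consistent in operator norm if and only if $c=0$.*

The theorem quantifies the numerical instability of the VAR target. The condition number of $\mathbf f^{-1/2}\hat{\mathbf f}\mathbf f^{-1/2}$ tends to $\lambda_+/\lambda_-$. This ratio is about $1.8$ at $c=0.01$, $6.4$ at $c=0.1$ and $144$ at $c=0.5$, for every process satisfying (A1).

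Next we consider the partial coherencies
$$\rho_{jk}=-\frac{(\mathbf f^{-1})_{jk}}{\{(\mathbf f^{-1})_{jj}(\mathbf f^{-1})_{kk}\}^{1/2}},$$
whose squared moduli are the partial coherences. Let $\hat\rho_{jk}$ be the same function of $\hat{\mathbf f}$.

**Theorem 3.2.** *Suppose (A1) and (A2). For the circular fit, in probability and uniformly in $\omega$,*
$$\max_{j,k}\Big(|\hat f_{jk}-f_{jk}|+\big|(1-c)^2(\hat{\mathbf f}^{-1})_{jk}-(\mathbf f^{-1})_{jk}\big|+|\hat\rho_{jk}-\rho_{jk}|\Big)\to0$$
*and*
$$P^{-1}\sum_{j\ne k}|\hat\rho_{jk}-\rho_{jk}|^2\to2s .$$

Thus the entries of the inverse are inflated by $(1-c)^{-2}$, and this factor cancels in the partial coherencies. For $c>0$, their average squared error is asymptotic to $2s/P$. This exceeds the classical value $2p/T$ by the factor $s/c$.

To describe the joint behavior of $\hat{\mathbf f}$ and $\tilde{\mathbf f}$, define for $0\le x<1$
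$$J_x(u)=\int_0^x\frac{e^{iuy}}{1-y}\,dy,\qquad \mathcal C_x(u)=2\,\mathrm{Re}\,\frac{J_x(u)}{1+iuJ_x(u)} .$$
The denominator has modulus at least one. For $0<b<1$, put
$$v=b\int\varphi(x)^2dx,\qquad \kappa=\int K(u)\,\mathcal C_c(u/b)\,du .$$

**Theorem 3.3.** *Suppose (A1), (A2) and $mP/T\to b\in(0,1)$. For the circular fit, the following hold uniformly in $\omega$.*

1. *Up to terms that are $o_p(1)$,*
$$\|\hat{\mathbf f}-\mathbf f\|_2^2=2s\,\tau(\mathbf f)^2,\qquad \|\tilde{\mathbf f}-\mathbf f\|_2^2=v\,\tau(\mathbf f)^2,\qquad \tau\{(\hat{\mathbf f}-\mathbf f)(\tilde{\mathbf f}-\mathbf f)\}=\kappa\,\tau(\mathbf f)^2 .$$
*If $b\le c$, then $\kappa=b\int\varphi$.*

2. *Suppose also that $\sup_\omega\|\hat{\mathbf D}-\mathbf D\|_2=o_p(1)$, as holds for the diagonal part of $\hat{\mathbf f}$. Define*
$$\hat{\mathcal L}(w,\omega)=\tau(\hat{\mathbf f})^2\big(2sw_1^2+2\kappa w_1w_2+vw_2^2\big)+w_3^2\big(\|\hat{\mathbf f}-\hat{\mathbf D}\|_2^2-2s\,\tau(\hat{\mathbf f})^2\big).$$
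*Then $\sup_{w,\omega}|\hat{\mathcal L}-\mathcal L|=o_p(1)$. Hence any minimizer of $\hat{\mathcal L}(\cdot,\omega)$ has loss $\min_w\mathcal L(w,\omega)+o_p(1)$.*

By continuity, $s$, $v$ and $\kappa$ may be evaluated at $c=pP/T$ and $b=mP/T$. The weights then need neither resampling nor further smoothing over frequencies.

When $w_3=0$, the optimal weight on the VAR target is
$$\frac{v-\kappa}{v-2\kappa+2s},$$
truncated to $[0,1]$, provided the denominator is nonzero. It depends neither on the process nor on the frequency. If $b\le c$ and $0\le\varphi\le1$, then $\kappa\ge v$ and the weight zero is optimal.

Finally, the limiting eigenvalue distribution does not depend on how the ends of the sample are treated.

**Theorem 3.4.** *Suppose (A1) and (A2), and let $\hat{\mathbf f}'$ be the ordinary least squares fit or the Yule–Walker fit. Then*
$$\int_{-1/2}^{1/2}d\big(\mathrm{esd}(\mathbf f(\omega)^{-1}\hat{\mathbf f}'(\omega)),\nu_s\big)\,d\omega\to0\quad\text{in probability.}$$

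## 4. Discussion

The smoothed periodogram is a sum of many nearly independent matrices, which leads to laws of Marchenko–Pastur type. The VAR polynomial is a product, with one factor for each lag. The factor for lag $k+1$ is estimated with $T-kP$ remaining degrees of freedom and contributes noise of variance $P/(T-kP)$. These contributions add up to $-\log(1-c)$, which explains both the log-normal form and its parameter.

Under (A1) and (A2) the truncation bias vanishes. The theorems therefore isolate the sampling error of a fit for which $pP/T$ is not negligible. They do not say how $p$ should be chosen, and they do not cover a fixed order.

Several questions remain open. We use Gaussian innovations to obtain rotational invariance, and we have not proved that the law extends to other innovations. For the ordinary least squares and Yule–Walker fits we have not excluded outlying eigenvalues. Theorem 3.3 requires $b<1$, because its proof represents $\tilde{\mathbf f}$ through a VAR of order $m$. It also concerns the realized loss rather than its expectation.

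## Appendix: Proofs

Put $h=P/T$, so that $h\le1/p$ for large $T$, and put $s(x)=-\log(1-x)$. Fix $\bar c<1$ larger than $b$ and $c$. The letter $C$ denotes constants that do not depend on $T$. We regard functions of $\omega$ as functions of $z$, and write $\|Q\|_\infty=\sup_{|z|=1}\|Q(z)\|$. An event holds *with overwhelming probability* (w.o.p.) if the probability of its complement decreases faster than every power of $1/T$.

For any compactly supported law $\pi_0$ on $(0,\infty)$, the moment series $\psi_s$ of $\pi_0\boxtimes\nu_s$ satisfies $\psi_s^{-1}(u)=\psi_0^{-1}(u)e^{-2su}$. Differentiation gives $\partial_s\psi_s=x\,\partial_x(\psi_s^2)$, that is,
$$\frac{d\mathfrak m_r}{ds}=r\sum_{j=1}^{r-1}\mathfrak m_j\mathfrak m_{r-j}.\tag{1}$$

### Linear prediction

Let $\mu$ be a positive semidefinite $P\times P$ matrix measure on the unit circle, with real moments. For matrix polynomials put $\langle Q,R\rangle=\int Q\,d\mu\,R^*$. Call $\mu$ *nondegenerate at order $n$* if $\langle Q,Q\rangle\ne0$ for all nonzero $Q$ of degree at most $n$.

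For $k\le n$, the predictor $a_k$ is the polynomial of degree at most $k$ with $a_k(0)=\mathrm{Id}$ that is orthogonal to $z,\dots,z^k$. Among polynomials of that degree and constant term, it minimizes $\langle Q,Q\rangle$ in the positive semidefinite order. Put $\Sigma_k=\langle a_k,a_k\rangle$ and $F_k=a_k^{-1}\Sigma_ka_k^{-*}$. By Parseval's identity, $\hat{\mathbf f}$ is the function $F_p$ of
$$\mu_X=\sum_{l=0}^{T-1}x_lx_l^*\,\delta_{\zeta_l},\qquad \zeta_l=e^{-i2\pi l/T},\qquad x_l=T^{-1}\sum_{t=1}^T\mathbf X(t)\zeta_l^t .$$

We use the normalized Whittle recursion. It starts from $E_0=B_0=\langle\mathrm{Id},\mathrm{Id}\rangle^{-1/2}$, and with $\alpha_k=\langle E_k,zB_k\rangle$ it reads
$$E_{k+1}=(\mathrm{Id}-\alpha_k\alpha_k^\top)^{-1/2}(E_k-\alpha_kzB_k),\qquad B_{k+1}=(\mathrm{Id}-\alpha_k^\top\alpha_k)^{-1/2}(zB_k-\alpha_k^\top E_k).\tag{2}$$
The following facts are classical [10, 23, 24].

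- The $B_k$ are orthonormal, $\langle E_k,E_k\rangle=\mathrm{Id}$, and $a_k=E_k(0)^{-1}E_k$.
- $E_k$ is invertible on the closed disc, and $F_k=(E_k^*E_k)^{-1}$ has the same Fourier coefficients as $\mu$ up to order $k$.
- The kernel $\mathcal K_k(\zeta,z)=\sum_{j\le k}B_j(\zeta)^*B_j(z)$ satisfies the Christoffel–Darboux formula
$$(1-\bar\zeta z)\,\mathcal K_k(\zeta,z)=E_k(\zeta)^*E_k(z)-\bar\zeta z\,B_k(\zeta)^*B_k(z).\tag{3}$$
In particular, $E_k^*E_k=B_k^*B_k$ on the circle.

Call $\mu$ *regular at order $n$* if it is nondegenerate and $C^{-1}\mathrm{Id}\le F_n\le C\,\mathrm{Id}$. Regularity has three consequences.

- $B_n$, $E_n^{\pm1}$, $a_n^{\pm1}$ and $\Sigma_n^{\pm1}$ are bounded, by the maximum principle.
- For $Q$ of degree at most $n$, the norm $[Q]=\|\langle Q,Q\rangle\|^{1/2}$ is comparable to $|Q|=\|\sum_jQ_jQ_j^*\|^{1/2}$.
- $\|\mu(I)\|\le C/n$ for arcs $I$ of length at most $1/n$, as one sees by integrating the Fejér kernel.

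### A solvable model

Let $V$ be a fixed $P\times T$ matrix with orthonormal rows. Let $U$ be uniformly distributed on the orthogonal $T\times T$ matrices of determinant $(-1)^{T-1}$. Define $\mu_H$ by $\int\zeta^jd\mu_H=VU^jV^\top$. Outside Lemma A.4, the symbols $\alpha_k,E_k,B_k,a_k,\Sigma_k,F_k$ now refer to $\mu_H$.

**Lemma A.1.** *For large $T$, the $\alpha_k$ with $k\le\bar c/h$ are independent, and $\alpha_k$ is distributed as a $P\times P$ corner of a Haar orthogonal matrix of size $T-kP$.*

**Proof.** This is the argument of [15, 17]. Put $Q[V]=\sum_jQ_jVU^j$, so that $\langle Q,R\rangle=Q[V]R[V]^*$. Let $\mathcal H_k$ be the row span of $V,\dots,VU^{k-1}$. Let $\mathcal G_k$ be the $\sigma$-field generated by the action of $U$ on $\mathcal H_k$.

The matrices $E_k[V]$, $B_k[V]$ and $\alpha_0,\dots,\alpha_{k-1}$ are $\mathcal G_k$-measurable. The rows of $B_k[V]$ are orthonormal in $\mathcal H_k^\perp$, and those of $E_k[V]$ are orthonormal in $(\mathcal H_kU)^\perp$. By induction, given $\mathcal G_k$, the map $U:\mathcal H_k^\perp\to(\mathcal H_kU)^\perp$ is a uniform isometry with prescribed orientation. Hence $B_k[V]U$ is a uniform orthonormal frame in a space of dimension $T-kP$. So $\alpha_k=E_k[V](B_k[V]U)^\top$ has the stated conditional law. Since $\|\alpha_k\|<1$ almost surely, the recursion continues. ∎

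**Lemma A.2.** *Fix $\eta>0$ and an integer $r\ge1$. Let $k\le k'\le\bar c/h$, $x=kh$ and $|z|=1$. Let the number $u$, the vectors $\mathbf a,\mathbf b$, the invertible matrix $N$ and the Hermitian matrix $M$ be deterministic and bounded in norm. Let $F^\circ$ be either $F_k(z)$ or $e^{-2s(x)}F_k(z)^{-1}$. Each of the following holds w.o.p., with probability bounds uniform in these choices.*

*(a) $\|F^\circ\|\le\lambda_+(s(x))+\eta$.*

*(b) $\tau\{(N^*F^\circ N)^r\}$ is within $\eta$ of the $r$-th moment of $\mathrm{esd}(N^*N)\boxtimes\nu_{s(x)}$.*

*(c) $|\mathbf a^*(F^\circ-\mathrm{Id})\mathbf b|\le\eta$.*

*(d) $\big|\tau\{MF_k(z)MF_{k'}(ze^{iuh})\}-\tau(M^2)-\tau(M)^2\mathcal C_x(u)\big|\le\eta$.*

**Proof.** *Step 1: one step of the recursion.* We may write $\alpha_k=G_1(G^\top G)^{-1/2}$, where $G$ is a standard Gaussian $(T-kP)\times P$ matrix and $G_1$ is its top block. The usual bounds on Gaussian singular values give $\|\alpha_k\|^2\le25P/(T-kP)$ outside an event of probability $2e^{-2P}$. Set $\alpha_k=0$ when this bound fails. W.o.p. this changes nothing.

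The modified matrices are independent, satisfy $\|\alpha_k\|\le C\sqrt h$, and are invariant in law under left and right orthogonal multiplication. Put $h_k=\mathbb E\,\tau(\alpha_k\alpha_k^\top)=P/(T-kP)+O(e^{-2P})$. Dropping the index on $\alpha_k$, invariance gives, for every matrix $Q$,
$$\mathbb E\alpha=0,\qquad \mathbb E\,\alpha Q\alpha^\top=\mathbb E\,\alpha^\top Q\alpha=h_k\tau(Q)\,\mathrm{Id},\qquad \mathbb E\,\alpha Q\alpha=h_kQ^\top/P.\tag{4}$$
Also $s_k:=\sum_{j<k}h_j=s(kh)+O(h)$. Write $\mathbb E_k$ for expectation given $\alpha_0,\dots,\alpha_{k-1}$, and put $e_T=P^{-1}+\sqrt h$.

The matrix $R=zB_kE_k^{-1}$ is unitary, and $E_{k+1}=(\mathrm{Id}-\alpha\alpha^\top)^{-1/2}(\mathrm{Id}-\alpha R)E_k$. We treat two cases together:

- $Z_k=E_k^{-*}N$, $\gamma=R^*\alpha^\top$ and $\sigma=0$, so that $Z_k^*Z_k=N^*F_kN$;
- $Z_k=E_kN$, $\gamma=-\alpha R$ and $\sigma=2$, so that $Z_k^*Z_k=N^*F_k^{-1}N$.

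A second-order expansion and (4) give
$$Z_{k+1}=(\mathrm{Id}+\gamma+\beta)Z_k,\qquad\|\beta\|\le Ch,\qquad \mathbb E_k\beta=\tfrac12(\sigma-1)h_k\,\mathrm{Id}+O(he_T).$$
Define $\Delta=(\mathrm{Id}+\gamma+\beta)^*(\mathrm{Id}+\gamma+\beta)-\mathrm{Id}$. Then
$$\Delta=\gamma+\gamma^*+O(h),\qquad\mathbb E_k\Delta=\sigma h_k\,\mathrm{Id}+O(he_T).\tag{5}$$

Let $Y=Z_kZ_k^*$ and $y_r=y_r(k)=\tau(Y^r)$. In Steps 1 and 2 we allow $r$ to grow, subject to $r^2\sqrt h\le1$, and constants do not depend on $r$. We have $y_r(k+1)=\tau\{((\mathrm{Id}+\Delta)Y)^r\}$. By Hölder's inequality for traces, a term of this product with $j$ factors $\Delta$ is at most $\|\Delta\|^jy_r$ in modulus. Hence
$$y_r(k+1)=y_r+r\,\tau(\Delta Y^r)+\frac r2\sum_{j=1}^{r-1}\tau(\Delta Y^j\Delta Y^{r-j})+O(r^3h^{3/2})\,y_r .$$
By (4) and Hölder's inequality, $\mathbb E_k\tau(\Delta Y^j\Delta Y^{r-j})=2h_ky_jy_{r-j}+O(he_T)y_r$. Moreover,
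$$\mathbb E_k|\tau(\gamma Y^r)|^2=h_k\,y_{2r}/P^2\le h_k\,y_r^2/P .$$
Writing $y_r(k+1)=y_r(1+\varrho)$, we conclude that $|\varrho|\le Cr\sqrt h$, that $\mathbb E_k\varrho^2\le C(r^2h/P+r^4h^2)$, and that
$$\mathbb E_k\varrho=rh_k\Big(\sigma+y_r^{-1}\sum_{j=1}^{r-1}y_jy_{r-j}\Big)+O(r^2h/P+r^3h^{3/2}).\tag{6}$$

*Step 2: proof of (a).* Take $N=\mathrm{Id}$. By (A2) there are integers $r_0$ with $r_0/\log T\to\infty$, $r_0^2\sqrt h\to0$ and $r_0/P\to0$. For $r\le r_0$ put $\bar y_r=(\mathbb E\,y_r^{r_0/r})^{r/r_0}$.

We combine (6) with two inequalities. The first is
$$(1+\varrho)^{r_0/r}\le1+\frac{r_0}r\varrho+\Big(\frac{r_0}r\varrho\Big)^2 ,$$
which holds because $r_0|\varrho|/r\to0$. The second is Hölder's inequality,
$$\mathbb E\big(y_r^{r_0/r-1}y_jy_{r-j}\big)\le\bar y_r^{\,r_0/r-1}\,\bar y_j\,\bar y_{r-j}.$$
Taking expectations, and then the concave power $r/r_0$, we obtain
$$\bar y_r(k+1)\le\bar y_r(k)+rh_k\Big((\sigma+\eta_T)\bar y_r(k)+\sum_{j=1}^{r-1}\bar y_j(k)\bar y_{r-j}(k)\Big),$$
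where $\eta_T=C(r_0/P+r_0^2\sqrt h)\to0$.

Let $\mathfrak m_r(s)$ be the moments of $\nu_s$. By (1), the functions $e^{r(\sigma+\eta_T)s}\mathfrak m_r(s)$ are nondecreasing and solve the corresponding differential equations, whose coefficients are nonnegative. Induction on $k$ therefore gives
$$\bar y_r(k)\le e^{r(\sigma+\eta_T)s_k}\,\mathfrak m_r(s_k)\le\big(e^{(\sigma+\eta_T)s_k}\lambda_+(s_k)\big)^r .$$
Since $\mathbb E\|Y\|^{r_0}\le P\,\bar y_{r_0}$ and $r_0/\log T\to\infty$, Markov's inequality proves (a).

*Step 3: proof of (b) and (c).* Stop the recursion when $\|E_k\|$ or $\|E_k^{-1}\|$ first exceeds a large constant at one of the frequencies considered. By (a), w.o.p. this never happens.

Each scalar quantity below has increments of size $O(\sqrt h)$. The part of an increment that is linear in $\alpha$ has conditional variance $O(h/P)$ by (4), and the remainder is $O(h)$. The conditional variances therefore sum to $O(P^{-1}+h)$. By Freedman's inequality [14], the martingale part exceeds $\eta$ at some time with probability at most $C\exp\{-\eta^2/(Ce_T)\}$. So w.o.p. each quantity stays within any fixed distance of its initial value plus its accumulated drift. By Gronwall's inequality, it follows the differential equation given by that drift.

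For fixed $r$, equations (6) and (1) now give (b). By (5), the drift of $\mathbf a^*Z_k^*Z_k\mathbf b$ is $\sigma h_k\,\mathbf a^*Z_k^*Z_k\mathbf b+O(he_T)$, which gives (c).

*Step 4: proof of (d).* Let $Z=E_k^{-*}$ and $\tilde Z=RZ=(zB_k)^{-*}$. From (2),
$$Z_{k+1}=(\mathrm{Id}+R^*\alpha^\top+\beta)Z,\qquad \tilde Z_{k+1}=z(\mathrm{Id}+R\alpha+\tilde\beta)\tilde Z,\qquad R_{k+1}=z(R-\alpha^\top+R\alpha R+\beta_R).$$
The three remainders are $O(h)$. Up to $O(he_T)$, their conditional means are $-\frac12h_k\mathrm{Id}$, $-\frac12h_k\mathrm{Id}$ and $-h_kR$. Also,
$$F_{k+1}-F_k=Z^*\alpha\tilde Z+\tilde Z^*\alpha^\top Z+O(h),\qquad \mathbb E_k(F_{k+1}-F_k)=O(he_T).\tag{7}$$

Use primes for values at $z'=ze^{iuh}$. Put $\lambda=iu$, so that $z\bar z'=e^{-\lambda h}$, and define
$$\Phi_1=\tau(RR'^*),\quad\Phi_2=\tau(MZ^*Z'),\quad\Phi_3=\tau(M\tilde Z'^*\tilde Z),\quad\Phi_4=\tau(MF_kMF_k').$$
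We compute their drifts from (4). Terms containing $\alpha$ twice, or $\alpha^\top$ twice, contribute $O(h/P)$. In the time variable $x=kh$, the remaining terms give
$$\dot\Phi_1=-\lambda\Phi_1+\frac{(1-\Phi_1)^2}{1-x},\qquad \dot\Phi_2=\frac{(\Phi_1-1)\Phi_2}{1-x},$$
$$\dot\Phi_3=-\lambda\Phi_3+\frac{(\Phi_1-1)\Phi_3}{1-x},\qquad\dot\Phi_4=\frac{2\,\mathrm{Re}(\Phi_2\Phi_3)}{1-x}.$$
The initial values are $1$, $\tau(M)$, $\tau(M)$ and $\tau(M^2)$, up to $O(h)$.

Put $J=\int_0^xe^{\lambda y}(1-y)^{-1}dy$ and $g=e^{\lambda x}/(1+\lambda J)$. Integration by parts gives
$$\frac1g=\frac1{1-x}-\int_0^x\frac{e^{-\lambda(x-y)}}{(1-y)^2}\,dy,\qquad\text{so }|g|\le1\text{ whenever }\mathrm{Re}\,\lambda\ge0.\tag{8}$$
Using $\dot g=\lambda g-\lambda g^2/(1-x)$, one checks that the solution is
$$\Phi_1=1+\lambda(1-x-g),\qquad\Phi_2=\tau(M)g,\qquad\Phi_3=\tau(M)e^{-\lambda x}g,$$
$$\Phi_4=\tau(M^2)+2\tau(M)^2\,\mathrm{Re}\frac{J}{1+\lambda J}.$$
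Step 3 now proves (d) for $k'=k$. By (7), the process $j\mapsto\tau(MF_kMF_j')$, $j\ge k$, has drift $O(he_T)$. This proves the general case. ∎

We will use Lemma A.2 simultaneously for all $k$ and $z$, and for $u$ in a bounded set. To do so, apply it on grids of mesh $T^{-3}$. By Bernstein's inequality for polynomials, $E_k$ changes by at most $CT^{-2}\|E_k\|_\infty$ between neighboring grid points. Hence the conclusions extend to the whole circle. They also extend to polynomially many choices of $\mathbf a,\mathbf b,M,N$ that are uniformly Lipschitz in $z$. In particular, w.o.p. $\mu_H$ is regular at all orders up to $\bar c/h$.

### From the model to the data

Let $q=\lceil p^{1/3}\rceil$ and $n=p+q$. Let $\Psi^{(q)}$ and $A^{(q)}$ be the truncations of $\Psi$ and $A$ at degree $q$. Put $d\mu_\Psi=\Psi^{(q)}\,d\mu_H\,\Psi^{(q)*}$, and let $F_p^\Psi$ be its autoregressive density of order $p$.

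**Lemma A.3.** *W.o.p., $\|F_p^\Psi-\Psi F_n\Psi^*\|_\infty\le Cp^{-1/6}$. In particular, $\mu_\Psi$ is regular at order $p$.*

**Proof.** Inner products refer to $\mu_H$. By (A1), $A^{(q)}\Psi^{(q)}=\mathrm{Id}+N$ for a polynomial $N$ with $\sum_j\|N_j\|\le Cq^{-2}$. For $Q$ of degree at most $n$, regularity gives
$$[QN]\le\sum_j[QN_j]\le Cq^{-2}[Q].\tag{9}$$
The measure $\mu_\Psi$ is nondegenerate at order $p$, because $\mu_H$ is nondegenerate at order $n$. Let $a^\Psi$ be its predictor of order $p$, and put $H=\Psi_0^{-1}a^\Psi\Psi^{(q)}$. Then $H(0)=\mathrm{Id}$ and $H$ has degree at most $n$.

Comparing $a^\Psi$ with the competitor $\Psi_0a_{p-q}A^{(q)}$ and using (9), we get $\langle H,H\rangle\le\Sigma_{p-q}+Cq^{-2}\mathrm{Id}$. By (2),
$$\Sigma_k-\Sigma_{k+1}=E_k(0)^{-1}\alpha_k\alpha_k^\top E_k(0)^{-*}=O(h).$$
Since $a_n$ is orthogonal to $H-a_n$, it follows that
$$[H-a_n]^2=\|\langle H,H\rangle-\Sigma_n\|\le C(qh+q^{-2})\le Cp^{-2/3}.\tag{10}$$

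Expand $H-a_n=\sum_{k<n}c_kzB_k$ with matrix coefficients $c_k$. By (10) and the Cauchy–Schwarz inequality, the $2q$ terms with $k\ge p-q$ have a sum of supremum norm at most $Cp^{-1/3}q^{1/2}\le Cp^{-1/6}$.

Let $H_0$ be the sum of the remaining terms. The polynomial $H_0A^{(q)}$ vanishes at zero and has degree at most $p$. The orthogonality relations of $a^\Psi$ therefore give $\langle H,H_0(\mathrm{Id}+N)\rangle=0$. Hence
$$\langle H_0,H_0\rangle=\langle H,H_0\rangle=-\langle H,H_0N\rangle .$$
By (9), $[H_0]\le Cq^{-2}$, and so $\|H_0\|_\infty\le Cp^{1/2}q^{-2}\le Cp^{-1/6}$.

We have shown that $\|H-a_n\|_\infty\le Cp^{-1/6}$. The lemma follows from this, from (10), and from the identity $F_p^\Psi=\Psi^{(q)}H^{-1}\langle H,H\rangle H^{-*}\Psi^{(q)*}$. ∎

The next lemma is deterministic. Divide the circle into $\lceil2\pi p\rceil$ equal arcs $I$. We write $(y_l)_I$ for the matrix whose columns are the $y_l$ with $e^{i\theta_l}\in I$.

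**Lemma A.4.** *Let $\mu=\sum_ly_ly_l^*\delta_{e^{i\theta_l}}$ be regular at order $p$, and let $\mu'=\sum_ly_l'y_l'^*\delta_{e^{i\theta_l'}}$. Suppose that $|\theta_l-\theta_l'|\le\delta/p$ for all $l$, and that $\|(y_l-y_l')_I\|\le\delta p^{-1/2}$ for all $I$. If $\delta\log p$ is small enough, then $\mu'$ is nondegenerate at order $p$, and $\|F_p'-F_p\|_\infty\le C\delta\log p$.*

**Proof.** Fix $|z|=1$, a polynomial $Q$ of degree at most $p$, and an arc $I$ with midpoint $e^{i\theta_I}$. Let $\mathcal K$ be the kernel of $\mu$ at order $p$. On the complex disc $|\theta-\theta_I|\le4/p$,
$$\|Q(e^{i\theta})\|\le C\|Q\|_\infty,\qquad\|\mathcal K(z,e^{i\theta})\|\le Cw_I,\quad\text{where } w_I=\min\big(p,|e^{i\theta_I}-z|^{-1}\big).$$
The second bound follows from (3), together with the maximum principle within distance $1/p$ of $z$.

Let $\phi$ be an analytic matrix function bounded by one on this disc. Its Taylor coefficients satisfy $\|\phi_j\|\le(p/4)^j$, and
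$$(\phi(\theta_l)y_l)_I=\sum_{j\ge0}\phi_j\,(y_l)_I\,\mathrm{diag}\{(\theta_l-\theta_I)^j\}.$$
Since $\|(y_l)_I\|^2=\|\mu(I)\|\le C/p$, this matrix has norm at most $Cp^{-1/2}$. It changes by at most $C\delta p^{-1/2}$ when $(\theta_l,y_l)$ is replaced by $(\theta_l',y_l')$. Apply this to $Q$ and to $\mathcal K(z,\cdot)$, and sum over the arcs:
$$\Big\|\int Q(\zeta)\,d(\mu-\mu')(\zeta)\,\mathcal K(\zeta,z)\Big\|\le C\delta\|Q\|_\infty\sum_I\frac{w_I}p\le C\delta\log p\,\|Q\|_\infty.\tag{11}$$

Recall that $\int Q\,d\mu\,\mathcal K(\cdot,z)=Q(z)$. If $\int Q\,d\mu'\,Q^*=0$, then (11) forces $Q=0$. So $\mu'$ is nondegenerate.

The polynomial $G=\Sigma_p^{-1}a_p$ satisfies $\int G\,d\mu\,Q^*=Q(0)^*$, and its counterpart $G'$ satisfies the same identity for $\mu'$. Taking $Q=\mathcal K(z,\cdot)$ in both identities gives $\int G'd\mu'\,\mathcal K(\cdot,z)=G(z)$. Therefore
$$G'(z)-G(z)=\int G'\,d(\mu-\mu')\,\mathcal K(\cdot,z).$$
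By (11), $\|G'-G\|_\infty\le C\delta\log p\,\|G'\|_\infty$. Since $G$ is bounded, this gives $\|G'-G\|_\infty\le C\delta\log p$. The claim follows from $F_p^{-1}=G^*G(0)^{-1}G$. ∎

**Lemma A.5.** *The data and $\mu_H$ can be constructed on one probability space so that, for every sequence of orders $p$ satisfying (A2),*
$$\|\hat{\mathbf f}-\Psi F_n\Psi^*\|_\infty=O_p\big(p^{-1/6}+(\log T)^2/P\big).$$

**Proof.** Write $T^{-1/2}(\boldsymbol\varepsilon(1),\dots,\boldsymbol\varepsilon(T))=SV$, with $S$ positive definite and $V$ having orthonormal rows. Then $V$ is uniformly distributed and $\|S-\mathrm{Id}\|=O_p(\sqrt h)$. Let $\chi_l=T^{-1/2}(\zeta_l^t)_{t=1}^T$ be the Fourier basis.

Independently of the data, draw the eigenvalues $\zeta_l^\circ$ of a uniform orthogonal matrix of determinant $(-1)^{T-1}$. Label them clockwise from $\zeta_0^\circ=1$. Like the $\zeta_l$, they come in conjugate pairs and include $-1$ when $T$ is even. Hence $\sum_l\zeta_l^\circ\chi_l\chi_l^*$ is a real orthogonal matrix. Since $V$ is uniform, the measure
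$$\sum_l(V\chi_l)(V\chi_l)^*\,\delta_{\zeta_l^\circ}$$
has the law of $\mu_H$, and we take it as $\mu_H$.

The number of nontrivial eigenangles in $[0,\theta)$, $\theta\le\pi$, is distributed as a sum of independent Bernoulli variables with mean $T\theta/2\pi+O(1)$ and variance $O(\log T)$; see Meckes and Meckes [22, Sections 2, 3 and 5]. Bernstein's tail bound and a union bound give $\max_l|\zeta_l-\zeta_l^\circ|=O_p(\log T/T)$.

Let $\mathbf X^\circ$ be the process obtained by applying $\Psi$ to the periodic extension of $\boldsymbol\varepsilon(1),\dots,\boldsymbol\varepsilon(T)$. Then
$$\mathbb E\sum_{t=1}^T|\mathbf X(t)-\mathbf X^\circ(t)|\le2\sqrt P\sum_jj\|\Psi_j\| .$$
Consequently $x_l=\Psi(\zeta_l)SV\chi_l+r_l$, with $\max_l|r_l|=O_p(\sqrt P/T)$.

We apply Lemma A.4 with $\mu=\mu_\Psi$ and $\mu'=\mu_X$, so that $y_l=\Psi^{(q)}(\zeta_l^\circ)V\chi_l$ and $y_l'=x_l$. With probability tending to one, every arc contains $O(T/p)$ atoms. Hence $\max_I\|(r_l)_I\|=O_p(\sqrt{h/p})$. Expanding $\Psi$ in its coefficients and using $\|(V\chi_l)_I\|\le Cp^{-1/2}$, we also get
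$$\|(x_l-r_l-y_l)_I\|\le Cp^{-1/2}\Big(\|S-\mathrm{Id}\|+\max_l|\zeta_l-\zeta_l^\circ|+q^{-2}\Big).$$
So Lemma A.4 applies with
$$\delta=O_p\big(p\log T/T+\sqrt h+q^{-2}\big)=O_p\big(\log T/P+p^{-1/2}\big).$$
Combining it with Lemma A.3 finishes the proof. ∎

### Proofs of the theorems

**Proof of Theorem 3.1.** The eigenvalues of $\mathbf f^{-1}\hat{\mathbf f}$ are those of $\Psi^{-1}\hat{\mathbf f}\Psi^{-*}$. By Lemma A.5, this matrix equals $F_n+o_p(1)$ in operator norm, uniformly in $z$. Also $nh\to c$.

Lemma A.2(b), with $N=\mathrm{Id}$ and with $N=\Psi^*$, gives uniform convergence of all moments. By Lemma A.2(a), the measures lie in a fixed compact interval with probability tending to one. This proves the first part.

Since $\lambda_+\lambda_-=e^{-2s}$, Lemma A.2(a) confines the spectrum of $F_n$ to any neighborhood of $[\lambda_-,\lambda_+]$. Both endpoints belong to the support of $\nu_s$, so the first part shows that there are eigenvalues near each of them. ∎

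**Proof of Theorem 3.2.** Put $F^\circ=e^{-2s}F_n^{-1}$. By Lemma A.5, uniformly in operator norm,
$$\hat{\mathbf f}=\Psi F_n\Psi^*+o_p(1),\qquad(1-c)^2\,\hat{\mathbf f}^{-1}=A^*F^\circ A+o_p(1).$$
Apply Lemma A.2(c) to the columns of $\Psi^*$ and of $A$. This gives the first assertion, because the diagonal entries of $\mathbf f^{-1}$ are bounded away from zero.

Let $N$ be $A$ with its columns scaled to unit length, so that $\tau(N^*N)=1$. Then $(-\rho_{jk})=N^*N$, and $(-\hat\rho_{jk})=N^*F^\circ N+o_p(1)$ in operator norm. By Lemma A.2(b) and (1),
$$\tau\{(N^*F^\circ N)^2\}=\tau\{(N^*N)^2\}+2s+o_p(1).$$
A normalized trace is an average of bilinear forms, so Lemma A.2(c) gives $\tau(N^*F^\circ NN^*N)=\tau\{(N^*N)^2\}+o_p(1)$. Expanding the square proves the second assertion. ∎

**Proof of Theorem 3.3.**

*Step 1.* In the notation of (8),
$$\frac J{1+\lambda J}=\int_0^xe^{-\lambda y}dy+e^{-\lambda x}\,\frac{1-g}\lambda .$$
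By (8), and because $g=1$ at $\lambda=0$, the function $(1-g)/\lambda$ belongs to the Hardy space $H^2$ of the right half-plane. By the Paley–Wiener theorem, it is the Laplace transform of a real function in $L^2(0,\infty)$. Hence $\mathcal C_x$ is the Fourier transform of an even $L^2$ function that equals one on $[-x,x]$. For $x\ge b$, Plancherel's identity gives
$$\int K(u)\,\mathcal C_x(u/b)\,du=b\int\varphi,\qquad\iint K(u)K(u')\,\mathcal C_x\Big(\frac{u-u'}b\Big)du\,du'=v.\tag{12}$$

*Step 2.* The order $m$ satisfies (A2), with $b$ in place of $c$. The circular fit $\hat{\mathbf f}_m$ of order $m$ has Fourier coefficients $\hat\Gamma_j$ for $|j|\le m$. Therefore $\tilde{\mathbf f}(z)=\int\hat{\mathbf f}_m(ze^{iu/m})K(u)\,du$. Put $m'=m+\lceil m^{1/3}\rceil$. Lemma A.5 and the Lipschitz continuity of $\Psi$ give, uniformly in operator norm,
$$\tilde{\mathbf f}(z)-\mathbf f(z)=\Psi(z)\int\big\{F_{m'}(ze^{iu/m})-\mathrm{Id}\big\}K(u)\,du\;\Psi(z)^*+o_p(1).$$
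Similarly, $\hat{\mathbf f}-\mathbf f=\Psi(F_n-\mathrm{Id})\Psi^*+o_p(1)$.

The matrices $F_k$ are bounded, so the integral may be restricted to a bounded range of $u$ at an arbitrarily small cost. Apply Lemma A.2(c) and (d) with $M=\Psi^*\Psi$, for which $\tau(M)=\tau(\mathbf f)$. The three quantities in the first part equal, up to $o_p(1)$, the factor $\tau(\mathbf f)^2$ times
$$\mathcal C_c(0),\qquad\iint K(u)K(u')\,\mathcal C_b\Big(\frac{u-u'}b\Big)du\,du',\qquad\int K(u)\,\mathcal C_{\min(b,c)}(u/b)\,du .$$
The first of these is $2s$. By (12), the other two are $v$ and $\kappa$.

*Step 3.* By Lemma A.2(c), both $\tau\{(\hat{\mathbf f}-\mathbf f)(\mathbf D-\mathbf f)\}$ and $\tau\{(\tilde{\mathbf f}-\mathbf f)(\mathbf D-\mathbf f)\}$ are uniformly $o_p(1)$. Thus, uniformly in $w$ and $\omega$,
$$\mathcal L=\tau(\mathbf f)^2\big(2sw_1^2+2\kappa w_1w_2+vw_2^2\big)+w_3^2\,\|\mathbf f-\mathbf D\|_2^2+o_p(1).$$
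For the same reason, $\tau(\hat{\mathbf f})=\tau(\mathbf f)+o_p(1)$ and
$$\|\hat{\mathbf f}-\hat{\mathbf D}\|_2^2=\|\mathbf f-\mathbf D\|_2^2+2s\,\tau(\mathbf f)^2+o_p(1).$$
This proves the second part. ∎

**Proof of Theorem 3.4.** Each fit is determined by the matrix $T^{-1}\sum_t\mathbf y(t)\mathbf y(t)^\top$, where $\mathbf y(t)$ stacks $\mathbf X(t),\dots,\mathbf X(t-p)$ and $t$ ranges as in Section 2.2. Denote this matrix by $\boldsymbol\Gamma$ for the circular fit, by $\boldsymbol\Gamma'$ for the fit $\hat{\mathbf f}'$, and by $\boldsymbol\Gamma_{LS}$ for ordinary least squares. Both $\boldsymbol\Gamma$ and $\boldsymbol\Gamma'$ dominate $\boldsymbol\Gamma_{LS}$.

*Step 1: $\|\boldsymbol\Gamma_{LS}^{-1}\|=O_p(1)$.* We use Theorem 2.1 of Bandeira, Boedihardjo and van Handel [1]. Let $\Lambda=\Lambda_0+\sum_ig_i\Lambda_i$ be a self-adjoint matrix of size $d_0$, with independent standard normal $g_i$. Let $\Lambda_{\rm free}$ be obtained by replacing the $g_i$ with free semicircular variables. Put $\sigma_0^2=\|\sum_{i\ge1}\Lambda_i^2\|$, and let $v_0^2$ be the norm of the covariance matrix of the entries of $\Lambda$. Then, with probability at least $1-e^{-y^2}$, every eigenvalue of $\Lambda$ lies within
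$$C\big\{(v_0\sigma_0)^{1/2}(\log d_0)^{3/4}+v_0y\big\}$$
of the spectrum of $\Lambda_{\rm free}$.

Let $\mathbf H=T^{-1/2}(\boldsymbol\varepsilon(t-j))_{0\le j\le n,\ p<t\le T}$, and write it as $\sum_ig_i\mathbf H_i$. Take
$$\Lambda=\begin{pmatrix}\mathrm{Id}&\mathbf H\\\mathbf H^\top&0\end{pmatrix}.$$
Here $\sum_i\mathbf H_i\mathbf H_i^\top=(1-p/T)\,\mathrm{Id}$, $\sum_i\mathbf H_i^\top\mathbf H_i=(n+1)h\,\mathrm{Id}$ and $v_0^2\le2(n+1)/T\le C/P$. With $y=\log T$, the error above tends to zero.

Realize the semicircular variables as $\ell_i+\ell_i^*$, where $\ell_i^*\ell_j=\delta_{ij}$. Then $\sum_i\mathbf H_i^\top\otimes\ell_i$ is $(1-p/T)^{1/2}$ times an isometry, and $\sum_i\mathbf H_i^\top\otimes\ell_i^*$ has norm $\{(n+1)h\}^{1/2}$. So the spectrum of $\mathbf H_{\rm free}\mathbf H_{\rm free}^*$ lies within $o(1)$ of $[(1-\sqrt c)^2,(1+\sqrt c)^2]$.

By the Schur complement formula, a number $x\ne0$ is in the spectrum of $\Lambda$ if and only if $x(x-1)$ is in the spectrum of $\mathbf H\mathbf H^*$. The same holds for the free operators. Hence the eigenvalues of $\mathbf H\mathbf H^\top$ lie within $o_p(1)$ of the same interval. Integrating the tail bound also gives $\mathbb E\|\mathbf H\|\le C$.

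Now let $Q$ be a $1\times P$ polynomial of degree at most $p$ with $|Q|=1$, identified with its row of coefficients. Splitting $\Psi$ at degree $q$ gives
$$(Q\boldsymbol\Gamma_{LS}Q^\top)^{1/2}\ge\lambda_{\min}(\mathbf H\mathbf H^\top)^{1/2}\,|Q\Psi^{(q)}|-\sum_{j>q}\|\Psi_j\|\,\|\mathbf H^{(j)}\|,$$
where $\mathbf H^{(j)}$ is $\mathbf H$ with the innovations shifted by $j$. The last sum is $O_p(q^{-2})$. By Parseval's identity, $|Q\Psi^{(q)}|\ge L^{-1}-Lq^{-2}$. This proves the claim.

*Step 2: boundary terms.* The coefficients of $G=\hat\Sigma^{-1}\hat a$ form the first block row of $\boldsymbol\Gamma^{-1}$, and likewise for $G'$ and $\boldsymbol\Gamma'$. Hence
$$G'-G=G(\boldsymbol\Gamma-\boldsymbol\Gamma')\boldsymbol\Gamma'^{-1}.$$
The difference $\boldsymbol\Gamma-\boldsymbol\Gamma'$ is a signed sum of at most three matrices $\mathbf Y\mathbf Y^\top$. Each $\mathbf Y$ has blocks $T^{-1/2}\xi(t-j)$, where the sequence $\xi$ consists of at most two runs of $p$ consecutive observations and is otherwise zero.

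By Theorem 3.1, $\mu_X$ is regular with probability tending to one, so $\|G\|_\infty=O_p(1)$. The columns of $G\mathbf Y$ are values of a convolution. Therefore, in the unnormalized Hilbert–Schmidt norm,
$$\|G\mathbf Y\|_{HS}^2\le T^{-1}\|G\|_\infty^2\sum_t|\xi(t)|^2=O_p(1).$$
Also $\|\mathbf Y\|^2\le T^{-1}\sup_{|z|=1}|\sum_t\xi(t)z^t|^2$. For each $z$, this sum is a Gaussian vector with mean square $O(pP)$. The supremum is controlled by $O(p)$ grid points, so $\|\mathbf Y\|^2=O_p(\log T)$. Together with Step 1, we obtain $\|G'-G\|_{HS}^2=O_p(\log T)=o_p(P)$.

*Step 3.* By Parseval's identity,
$$\int\|G'(z)-G(z)\|_2^2\,d\omega+\|G'(0)-G(0)\|_2^2=o_p(1).$$
Both $\hat\Sigma=G(0)^{-1}$ and $\hat\Sigma'=G'(0)^{-1}$ are dominated by $\hat\Gamma_0=\int\hat{\mathbf f}\,d\omega$, whose norm is $O_p(1)$. Hence $\|\hat\Sigma'-\hat\Sigma\|_2=o_p(1)$. Since $\hat{\mathbf f}'^{-1}=G'^*\hat\Sigma'G'$, the Cauchy–Schwarz inequality gives
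$$\int\tau\big|\Psi^*(\hat{\mathbf f}'^{-1}-\hat{\mathbf f}^{-1})\Psi\big|\,d\omega=o_p(1).$$
By Lidskii's inequality, the integrand bounds the Wasserstein distance between $\mathrm{esd}(\hat{\mathbf f}'^{-1}\mathbf f)$ and $\mathrm{esd}(\hat{\mathbf f}^{-1}\mathbf f)$. The matrix $\hat{\mathbf f}'$ is defined at all but finitely many frequencies, and $x\mapsto1/x$ is continuous on $(0,\infty)$. The assertion now follows from Theorem 3.1. ∎

## References

[1] Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Inventiones Mathematicae* **234** 419–487. Theorem numbering as in arXiv:2108.06312.

[2] Banna, M., Capitaine, M. and Cébron, G. (2025). Strong convergence of multiplicative Brownian motions on the general linear group. Preprint.

[3] Bercovici, H. and Voiculescu, D. (1992). Lévy–Hinčin type theorems for multiplicative and additive free convolution. *Pacific Journal of Mathematics* **153** 217–248.

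[4] Berk, K. N. (1974). Consistent autoregressive spectral estimates. *The Annals of Statistics* **2** 489–502.

[5] Bhattacharjee, M. and Bose, A. (2016). Large sample behaviour of high dimensional autocovariance matrices. *The Annals of Statistics* **44** 598–628.

[6] Biane, P. (1997). Segal–Bargmann transform, functional calculus on matrix spaces and the theory of semi-circular and circular systems. *Journal of Functional Analysis* **144** 232–286.

[7] Böhm, H. and von Sachs, R. (2009). Shrinkage estimation in the frequency domain of multivariate time series. *Journal of Multivariate Analysis* **100** 913–935.

[8] Bykhovskaya, A. and Gorin, V. (2022). Cointegration in large VARs. *The Annals of Statistics* **50** 1593–1617.

[9] Bykhovskaya, A. and Gorin, V. (2022). Asymptotics of cointegration tests for high-dimensional VAR(k). arXiv:2202.07150.

[10] Damanik, D., Pushnitski, A. and Simon, B. (2008). The analytic theory of matrix orthogonal polynomials. *Surveys in Approximation Theory* **4** 1–85.

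[11] Deitmar, B. (2024). Marchenko–Pastur laws for Daniell smoothed periodograms. Preprint.

[12] Fiecas, M. and Ombao, H. (2011). The generalized shrinkage estimator for the analysis of functional connectivity of brain signals. *The Annals of Applied Statistics* **5** 1102–1125.

[13] Fiecas, M. and von Sachs, R. (2014). Data-driven shrinkage of the spectral density matrix of a high-dimensional time series. *Electronic Journal of Statistics* **8** 2975–3003.

[14] Freedman, D. A. (1975). On tail probabilities for martingales. *The Annals of Probability* **3** 100–118.

[15] Gamboa, F. and Rouault, A. (2014). Operator-valued spectral measures and large deviations. *Journal of Statistical Planning and Inference* **154** 72–86.

[16] Kemp, T. (2016). The large-$N$ limits of Brownian motions on $\mathbb{GL}_N$. *International Mathematics Research Notices* **2016** 4012–4057.

[17] Killip, R. and Nenciu, I. (2004). Matrix models for circular ensembles. *International Mathematics Research Notices* **2004** 2665–2701.

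[18] Krampe, J. and Paparoditis, E. (2021). Sparsity concepts and estimation procedures for high-dimensional vector autoregressive models. *Journal of Time Series Analysis* **42** 554–579.

[19] Lewis, R. and Reinsel, G. C. (1985). Prediction of multivariate time series by autoregressive model fitting. *Journal of Multivariate Analysis* **16** 393–411.

[20] Loubaton, P. and Rosuel, A. (2021). Properties of linear spectral statistics of frequency-smoothed estimated spectral coherence matrix of high-dimensional Gaussian time series. *Electronic Journal of Statistics* **15** 5380–5454.

[21] Máté, A., Nevai, P. and Totik, V. (1987). Extensions of Szegő's theory of orthogonal polynomials, II. *Constructive Approximation* **3** 51–72.

[22] Meckes, E. S. and Meckes, M. W. (2013). Spectral measures of powers of random matrices. *Electronic Communications in Probability* **18**, no. 78.

[23] Morf, M., Vieira, A. and Kailath, T. (1978). Covariance characterization by partial autocorrelation matrices. *The Annals of Statistics* **6** 643–648.

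[24] Whittle, P. (1963). On the fitting of multivariate autoregressions, and the approximate canonical factorization of a spectral density matrix. *Biometrika* **50** 129–134.
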